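\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ep}{\mc E_P}
\newcommand{\fnn}{\mc F^{\mathbf{NN}}_d}
\newcommand{\hnn}{\hat f_n^{\mathbf{NN}}}
\newcommand{\gchom}{\mc G^{\mathbf{CHOM}}}
\newcommand{\gch}{\mc G^{\mathbf{CH}}}

\begin{document}
\title{A Short Proof of the Optimal Convergence Rates of\\ Deep Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Shi and Zhou determined the minimax rate of the excess 0-1 risk when the Tsybakov noise condition holds with exponent $s\in[0,\infty]$ and the conditional class probability is a composition of H\"older smooth functions and maxima. They also showed that ReLU networks trained with the hinge loss attain this rate up to a logarithmic factor. We give a short, self-contained proof of their theorem for the full range of parameters. The upper bounds come from one exponential moment estimate, the approximating network is a maximum of penalized Taylor polynomials, and one hypercube gives the lower bound for every $s$. No concentration inequality, entropy bound or network approximation theorem is imported. The proof also lowers the factor $(\log n)^3$ in the network rate to $(\log n)^2$.
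\end{abstract}

\section{Introduction}

This paper is about the rate at which a binary classifier on $[0,1]^d$ can be learned, and about deep neural networks (DNNs) with the ReLU activation $\sigma(t)=\max\{t,0\}$ that nearly attain it. Our purpose is to simplify the proof of the main theorem of Zhang, Shi and Zhou \cite{ZSZ}.

We begin with the setting. Let $(X,Y)$ have distribution $P$ on $[0,1]^d\times\{-1,1\}$. Write $P_X$ for the law of $X$ and $\eta_P(x)=P(Y=1\mid X=x)$ for the conditional class probability (CCP) function, and put $m=2\eta_P-1$. A Borel function $f$ predicts the label $\sgn f(x)$. Its excess 0-1 risk is
\begin{equation}\label{eq:risk}
\ep(f):=P(\sgn f(X)\neq Y)-\inf_{g}P(\sgn g(X)\neq Y)=\int_{\{\sgn f\neq\sgn m\}}|m|\,\mathrm dP_X,
\end{equation}
where the last equality follows by conditioning on $X$. Estimators $\hat f_n$ are computed from an i.i.d.\ sample $\{(X_i,Y_i)\}_{i=1}^n$ with law $P$. With the hinge loss $\phi_{\mathbf h}(t)=\max\{1-t,0\}$, we call $\hat f_n$ a \emph{hinge empirical risk minimizer} (hinge-ERM) over a class $\mc F$ if it minimizes $\sum_{i}\phi_{\mathbf h}(Y_if(X_i))$ over $f\in\mc F$.

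Two assumptions are made. First, $\eta_P=h_q\circ\cdots\circ h_0$, where every component of every $h_i$ is a maximum of some of its inputs or a H\"older-$\beta$ function of $d_*$ of them with norm at most $r$. We write $P\in\mc H$ for this; Appendix \ref{app:def} has the details. Second, $P$ satisfies the noise condition of Tsybakov \cite{Tsy04},
\begin{equation}\label{eq:noise}
P_X(|m|\le t)\le\alpha t^s\quad\text{for all real }t\in(0,\tau],
\end{equation}
for which we write $P\in\mc T^{d,s}_{\alpha,\tau}$. The main theorem of \cite{ZSZ}, which is spread over Theorems 2--6 of that paper, says that if $r$ is not too small, then
\begin{equation}\label{eq:main}
\inf_{\hat f_n}\ \sup_{P\in\mc H\cap\mc T^{d,s}_{\alpha,\tau}}\E\,\ep(\hat f_n)\asymp n^{-\gamma},\qquad
\gamma:=\frac{\beta(1\wedge\beta)^q}{\frac{d_*}{s+1}+\big(1+\frac1{s+1}\big)\beta(1\wedge\beta)^q}.
\end{equation}
It says further that a hinge-ERM over ReLU DNNs achieves $((\log n)^3/n)^\gamma$ for $s<\infty$ and $(\log n)/n$ for $s=\infty$.

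Several earlier works are close to this theorem. Audibert and Tsybakov \cite{AT} found the exponent $\gamma$ for H\"older smooth $\eta_P$, using ERM over a net for the upper bound and Assouad's lemma for the lower bound. Kim, Ohn and Kim \cite{KOK} treated hinge-loss DNNs in the same smoothness model. Their proof rests on a variance bound for the hinge loss and a deviation inequality under bracketing entropy. Schmidt-Hieber \cite{SH} treated compositions in regression, with networks that multiply Taylor polynomials by a partition of unity as in \cite{Yar}. The only complete proof of the whole theorem that we know is the original one. For the upper bounds, it derives a general oracle inequality from Bernstein's inequality, verifies the variance bound of \cite{SS} in three cases according to $s$, and applies a comparison inequality. It takes the entropy of H\"older balls from \cite{KT}, and the approximation and covering bounds for networks from \cite{ZSZlog}. For the lower bounds, it uses the Varshamov--Gilbert bound and a Fano-type inequality when $s<\infty$, and a second construction with Le Cam's method when $s=\infty$.

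Our contributions are the following three simplifications.
\begin{itemize}
\item We compare the ERM directly with a function that equals the Bayes label on $\{|m|>\delta\}$. A pointwise estimate and Jensen's inequality then bound the 0-1 risk (Theorem \ref{thm:oracle}). The variance bound, Bernstein's inequality, the integration of tails and the comparison inequality all drop out, and \eqref{eq:noise} is used only at $t=\delta$.
\item We approximate a H\"older function of any order by a maximum of penalized Taylor polynomials, given in \eqref{eq:max}. No partition of unity is needed, and each grid point costs a bounded number of parameters. This makes a complete proof of the approximation step short, and it saves a logarithm (Theorem \ref{thm:nn}).
\item We prove the lower bound with one construction for all $s\in[0,\infty]$ and all $n\ge1$ (Theorem \ref{thm:lower}). The case $s=\infty$ is the hypercube of dimension one. No packing argument or Kullback--Leibler divergence is used.
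\end{itemize}
Many of the individual devices are known, and we name their sources after each theorem.

After fixing notation, we state the oracle inequality in Section \ref{sec:oracle}, the upper bounds in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} concludes. Appendix \ref{app:def} defines the spaces, and Appendix \ref{app:proofs} contains the entire proof. Appendix \ref{app:further} gives two further uses of the method, neither of which is needed for the main theorem.

\subsection{Conventions and Notations}

The parameters range over the same values as in \cite{ZSZ}:
\[
d,K,d_*,d_\star\in\N,\quad d_*\le d\wedge K,\quad q\in\N\cup\{0\},\quad \beta,r,\alpha\in(0,\infty),\quad\tau\in(0,\infty],\quad s\in[0,\infty].
\]
We require $\alpha\ge1$ if $\tau\ge1$, since otherwise no distribution satisfies \eqref{eq:noise}. We set $\sgn0=1$ and $1/\infty=0$, and $t^\infty$ is $0$, $1$ or $\infty$ according as $t<1$, $t=1$ or $t>1$. We abbreviate
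\[
k=\lceil\beta\rceil-1,\qquad\kappa=1\wedge\beta,\qquad\theta=\kappa^q,\qquad\rho=\frac{d_*}{\beta\theta},\qquad\text{so that}\quad\gamma=1-\frac{1+\rho}{s+2+\rho}.
\]
Truncation to $[-1,1]$ is denoted by $\bm T$, and the uniform norm on a unit cube by $\|\cdot\|$. The covering number $\mc N(\mc F,\zeta)$ is the least number of closed $\|\cdot\|$-balls of radius $\zeta$, centered at Borel functions, that cover $\mc F$. Estimators, including ERMs, are taken to be measurable. Constants in $O(\cdot)$ and $\lesssim$ never depend on $n$, on $P$, or on the resolution parameters $\delta$ and $j$.

\section{An Oracle Inequality at a Single Scale}\label{sec:oracle}

We call a Borel function $g:[0,1]^d\to[-1,1]$ a \emph{$\delta$-separator} for $P$ if $g=\sgn m$ holds $P_X$-almost everywhere on $\{|m|>\delta\}$.

\begin{theorem}\label{thm:oracle}
Let $P$ be any distribution on $[0,1]^d\times\{-1,1\}$ and let $\delta\in(0,1]$. Let $\mc F$ be a class of real Borel functions that contains a $\delta$-separator for $P$. Then a hinge-ERM $\hat f_n$ over $\mc F$ satisfies
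\begin{equation}\label{eq:oracle}
\E\,\ep(\hat f_n)\le7\delta\,P_X(|m|\le\delta)+\frac{8\log\mc N(\mc F,1/n)}{n\delta}+\frac3n .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:oracle}. The inequality already explains the exponent $\gamma$. A class of entropy $O(\delta^{-\rho})$ will suffice to contain $\delta$-separators for all of $\mc H$. The first two terms of \eqref{eq:oracle} are then of order $\delta^{s+1}$ and $\delta^{-1-\rho}/n$, and they balance at $n^{-\gamma}$.

Splitting the input space at $|m|=\delta$ is standard; see (1.8) in \cite{AT}. The moment bound in our proof is a version of the $v$-central condition of van Erven et al.\ \cite{vE}, which they relate to variance bounds. We verify it directly, with the separator in place of the Bayes rule. This is easy because the hinge loss is linear on $[-1,1]$.

\section{Generalization Upper Bounds}\label{sec:upper}

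Let $\fnn(G,N,S,B)$ be the class of ReLU networks with depth at most $G$, width at most $N$, and at most $S$ nonzero parameters, all bounded by $B$ (see Appendix \ref{app:def}). As in \cite{ZSZ}, no bound is placed on the output.

\begin{theorem}\label{thm:nn}
There is a constant $c_0\ge2$, depending only on $(d_\star,d_*,\beta,r,q)$, with the following property. Fix $a,b>0$ and $\nu\ge0$. Let $1\le B\le bn^\nu$, and let $\hnn$ be a hinge-ERM over $\fnn(G,N,S,B)$.
\begin{enumerate}
\item[(i)] Let $s<\infty$, $p\in\{2,3\}$ and $N_n=(n/(\log n)^p)^{\rho/(s+2+\rho)}$. If
\[
c_0\log n\le G\le b\log n,\qquad aN_n\le N\le bN_n,\qquad aN_n\le S\le bN_n(\log n)^{p-2},
\]
then for all $n$ beyond a threshold that does not depend on $d$,
\[
\sup_{P\in\mc H\cap\mc T^{d,s}_{\alpha,\tau}}\E\,\ep(\hnn)\lesssim\Big(\frac{(\log n)^p}{n}\Big)^{\gamma}.
\]
\item[(ii)] Let $s=\infty$ and $\delta_0=(\tau\wedge1)/2$. If $c_0\log(1/\delta_0)\le G\le b$, $c_0K\delta_0^{-\rho}\le N\le b$ and $S\ge c_0K\delta_0^{-\rho}$, then for all $n\ge2$,
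\[
\sup_{P\in\mc H\cap\mc T^{d,\infty}_{\alpha,\tau}}\E\,\ep(\hnn)\lesssim\frac{\log n}{n}.
\]
\end{enumerate}
\end{theorem}

Part (i) with $p=3$ and part (ii) give Theorems 2 and 3 of \cite{ZSZ}, with architectures of the form specified in their proofs. The choice $p=2$ gives a faster rate with sparser networks. The next result is Theorem 4 of \cite{ZSZ}.

\begin{theorem}\label{thm:upper}
There is a constant $c_1$, independent of $n$ and $s$, such that for every $n\in\N$ some estimator $\hat f_n$ satisfies
\[
\sup_{P\in\mc H\cap\mc T^{d,s}_{\alpha,\tau}}\E\,\ep(\hat f_n)\le c_1n^{-\gamma}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:upper} by constructing separators. Our formula \eqref{eq:max} is a higher-order analogue of McShane's formula \cite{McS}, which Beck, Jentzen and Kuckuck \cite{BJK} used to approximate Lipschitz functions by networks. We compute squares as Yarotsky \cite{Yar} does, and we share the monomials among all Taylor polynomials as in \cite{PV}. The propagation of errors through a composition and the rounding of parameters follow \cite{SH}, and the final steep ramp follows \cite{KOK,ZSZ}. For Theorem \ref{thm:upper} we minimize over a net, as in \cite{AT,ZSZ}. The entropy bound for that net is due to \cite{KT}; we include the classical multiscale proof (cf.\ \cite{BS}).

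\section{Minimax Lower Rates}\label{sec:lower}

For $\Lambda\ge1$, let $\mc H_\Lambda\subset\mc H$ consist of those $P$ for which the composition uses no maxima and $P_X$ has a Lebesgue density bounded by $\Lambda$.

\begin{theorem}\label{thm:lower}
Let $\Lambda\in(1,\infty)$. There are positive constants $c_2$, depending only on $(\beta,\Lambda)$, and $c_3$, depending only on $(d_*,\beta,\alpha,\Lambda)$, such that for all $r\ge c_2$, $s\in[0,\infty]$ and $n\in\N$,
\[
\inf_{\hat f_n}\ \sup_{P\in\mc H_\Lambda\cap\mc T^{d,s}_{\alpha,\tau}}\E\,\ep(\hat f_n)\ge c_3n^{-\gamma}.
\]
If $s=\infty$, the left side is at least $1/(32n)$ for all $n$ beyond a threshold depending only on $(d_*,\Lambda)$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together give \eqref{eq:main}. In the absence of a noise condition, any radius above $1/2$ is enough.

\begin{theorem}\label{thm:lower0}
Let $r>1/2$ and $\Lambda\in[1,\infty)$. There is $c_4>0$, depending only on $(d_*,\beta,q,r)$, such that for all $n\in\N$,
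\[
\inf_{\hat f_n}\ \sup_{P\in\mc H_\Lambda}\E\,\ep(\hat f_n)\ge c_4n^{-1/(2+\rho)}.
\]
\end{theorem}

These statements contain Theorems 5 and 6 of \cite{ZSZ}, and they are proved in Appendix \ref{app:lower}. The method is Assouad's \cite{Ass}, in its Hellinger form (see Chapter 2 of \cite{Tsy09}). Putting only a small mass on the bumps comes from \cite{AT}, composing with the power $t^{\kappa}$ comes from \cite{SH}, and placing the remaining mass where $\eta_P=1$ comes from \cite{ZSZ}. We use radial bumps of full height, whose H\"older norm is bounded independently of $d_*$. This lets the same family cover $s=\infty$.

\section{Conclusion and Future Work}\label{sec:concl}

The upper and lower bounds are governed by the same two quantities. Giving up on the set $\{|m|\le\delta\}$ costs $\delta^{s+1}$, and learning $\delta^{-\rho}$ signs at signal strength $\delta$ costs $\delta^{-1-\rho}/n$. Working at one scale $\delta$ throughout is what keeps the proof short.

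We do not claim that the power of $\log n$ in Theorem \ref{thm:nn} is optimal. Nagler \cite{Nag} has removed the logarithmic factors in H\"older regression by a more elaborate network construction. Since Theorem \ref{thm:oracle} accepts any class that contains separators, it would be natural to combine it with such constructions.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Definitions of the Spaces}\label{app:def}

These definitions are those of \cite{ZSZ}, with the fixed parameters dropped from the notation.

\subsection{Networks}
The class $\fnn(G,N,S,B)$ consists of the real functions
\[
x\mapsto\bm W_L\sigma_{v_L}\bm W_{L-1}\cdots\bm W_1\sigma_{v_1}\bm W_0x,\qquad x\in[0,1]^d,
\]
where $\sigma_v(y)=\sigma(y-v)$ componentwise. Here $0\le L\le G$, each hidden layer has at most $N$ neurons, all entries of the $\bm W_i$ and $v_i$ lie in $[-B,B]$, and at most $S$ of these entries are nonzero. In \cite{ZSZ} this class is written $\fnn(G,N,S,B,\infty)$.

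\subsection{Compositions and Distributions}
The ball $\mc B^\beta_r$ consists of the functions $u$ on $[0,1]^{d_*}$ that are $k$ times continuously differentiable up to the boundary and satisfy
\[
\|u\|_{\mathbf H^\beta}:=\max_{|\bm i|\le k}\|\mathrm D^{\bm i}u\|+\max_{|\bm i|=k}\ \sup_{x\ne x'}\frac{|\mathrm D^{\bm i}u(x)-\mathrm D^{\bm i}u(x')|}{\|x-x'\|_2^{\beta-k}}\le r .
\]
The class $\gchom$ consists of the compositions $h_q\circ\cdots\circ h_0$ of the following kind. The map $h_0$ is defined on $[0,1]^d$ and the others on $[0,1]^K$. The map $h_q$ is real valued and the others take values in $[0,1]^K$. Each component of each $h_i$ is either the maximum of at most $d_\star$ input coordinates, or a member of $\mc B_r^\beta$ applied to $d_*$ distinct input coordinates. The subclass $\gch$ allows only the second type.

Finally, $P\in\mc H$ means that $\eta_P$ agrees $P_X$-a.e.\ with a member of $\gchom$. Likewise, $P\in\mc H_\Lambda$ means that $\eta_P$ agrees $P_X$-a.e.\ with a $[0,1]$-valued member of $\gch$ and that $P_X$ has a density bounded by $\Lambda$. In \cite{ZSZ} these models are written $\mc H^{d,\beta,r}_{q,K,d_*,d_\star}$ and $\mc H^{d,\beta,r,\Lambda}_{q,K,d_*}$.

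\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Let $g\in\mc F$ be a $\delta$-separator, and put $\pi_\delta=P_X(|m|\le\delta)$ and $\lambda=\delta/4$. For Borel $f$ with $|f|\le1$ define
\begin{gather*}
Z_f(x,y)=y\,(f(x)-g(x)),\qquad D(f)=\int_{\{|m|>\delta\}}|m|\,|f-g|\,\mathrm dP_X,\\
U(f)=\frac1n\sum_{i=1}^nZ_f(X_i,Y_i)+\frac12D(f)-3\delta\pi_\delta .
\end{gather*}
We have $1-y\bm T(t)\le\phi_{\mathbf h}(yt)$, with equality when $|t|\le1$. Comparing the empirical risks of $\hat f_n$ and $g$ therefore gives $\sum_iZ_{\bm T\hat f_n}(X_i,Y_i)\ge0$. On $\{|m|>\delta\}$ a wrong sign forces $|\bm T\hat f_n-g|\ge1$, so \eqref{eq:risk} gives $\ep(\hat f_n)\le D(\bm T\hat f_n)+\delta\pi_\delta$. Hence
\begin{equation}\label{eq:basic}
\ep(\hat f_n)\le7\delta\pi_\delta+2U(\bm T\hat f_n).
\end{equation}

Now fix $f$. Since $|f-g|\le2$,
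\begin{equation}\label{eq:point}
\E\big[Z_f+\lambda Z_f^2\mid X\big]\le m(f-g)+\tfrac\delta2|f-g|.
\end{equation}
On $\{|m|>\delta\}$ we have $m(f-g)=-|m||f-g|$, so the right side is at most $-\frac12|m||f-g|$. Elsewhere it is at most $3\delta$. As $\lambda Z_f\le1$ and $\mathrm e^t\le1+t+t^2$ for $t\le1$, it follows that
\[
\E\,\mathrm e^{\lambda Z_f}\le\exp\big(\lambda(3\delta\pi_\delta-\tfrac12D(f))\big),\qquad\text{and so}\qquad\E\,\mathrm e^{n\lambda U(f)}\le1 .
\]

We may assume that $W=\mc N(\mc F,1/n)$ is finite. Let $f_1,\dots,f_W$ be the centers of a cover. The functional $U$ is $\frac32$-Lipschitz in the uniform norm, so by Jensen's inequality
\[
\E\,U(\bm T\hat f_n)-\frac3{2n}\le\E\max_jU(\bm Tf_j)\le\frac1{n\lambda}\log\sum_{j=1}^W\E\,\mathrm e^{n\lambda U(\bm Tf_j)}\le\frac{\log W}{n\lambda}.
\]
Inserting this into \eqref{eq:basic} gives \eqref{eq:oracle}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:nn} and \ref{thm:upper}}\label{app:upper}

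We describe networks as layered \emph{circuits}, with the input as layer $0$. A gate reads at most two distinct entries of the preceding layer, forms an affine function $z$ of them with all coefficients in $[-1,1]$, and outputs $z$ or $\sigma(z)$. The \emph{size} is the number of gates. Replace each gate by the two neurons $\sigma(z)$ and $\sigma(-z)$. Since $z=\sigma(z)-\sigma(-z)$, each neuron needs at most four weights and one bias. Thus
\begin{equation}\label{eq:circuit}
\text{a real-valued circuit on $[0,1]^d$ of depth $G$ and size $S$ belongs to }\fnn(G,2S,12S,1).
\end{equation}
Carrying a value through a layer costs one gate. A value is doubled by copying it and adding the copies, and $\max\{t,t'\}=t'+\sigma(t-t')$. So a fixed expression in maxima, minima and affine maps with bounded coefficients has size $O(1)$. Multiplication by $2^j$ has size $O(j)$. By a binary tree, the maximum of $2^j$ numbers has size $O(2^j)$ and depth $O(j)$.

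\begin{lemma}\label{lem:holder}
Let $j\in\N$. With constants depending only on $(d_*,\beta,r)$, every $u\in\mc B_r^\beta$ is within uniform distance $O(2^{-j\beta})$ of
\begin{enumerate}
\item[(a)] a member of a fixed finite set $\mc W_j$ of Borel functions with $\log\#\mc W_j=O(2^{jd_*})$, and of
\item[(b)] a circuit of depth $O(j)$ and size $O(2^{jd_*})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_*=rd_*^\beta$ and $\e_j=r_*2^{-j\beta}$. Let $u_a$ be the Taylor polynomial of degree $k$ of $u$ at $a$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|u(x)-u_a(x)|\le r_*\|x-a\|_\infty^\beta .
\end{equation}

(a) Take nested partitions of $[0,1]^{d_*}$ into dyadic cubes of side $2^{-j}$, $j\ge0$. Let $\mc V_j$ be the space of piecewise polynomials of degree at most $k$ on the $j$th partition. Then $\mc V_j\subset\mc V_{j+1}$ and $\dim\mc V_j=O(2^{jd_*})$. By \eqref{eq:taylor}, $u$ is within $\e_j$ of some $u^{(j)}\in\mc V_j$.

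We construct $\mc W_j\subset\mc V_j$ such that every $u\in\mc B^\beta_r$ is within $2\e_j$ of $\mc W_j$, starting from $\mc W_0=\{0\}$. Given $\mc W_j$, take a maximal $\e_{j+1}$-separated subset of each ball of radius $3\e_j$ in $\mc V_{j+1}$ with center in $\mc W_j$, and let $\mc W_{j+1}$ be their union. One of these balls contains $u^{(j+1)}$, so $u$ is within $2\e_{j+1}$ of $\mc W_{j+1}$. Comparing volumes gives $\#\mc W_{j+1}\le(1+6\cdot2^\beta)^{\dim\mc V_{j+1}}\#\mc W_j$. Taking logarithms and summing proves (a).

(b) Let $a$ run over the $2^{jd_*}$ centers of the dyadic cubes, and put
\begin{equation}\label{eq:max}
\tilde u(x)=\max_a\Big\{u_a(x)-r_*\,\sigma\big(2^j\|x-a\|_\infty-1\big)\Big\}.
\end{equation}
The center nearest to $x$ has no penalty, so $\tilde u\ge u-\e_j$. For $t\in[0,1]$ we have $t^\beta\le2^{(1-j)\beta}+\sigma(2^jt-1)$, because the last term exceeds $1$ when $t>2^{1-j}$. With \eqref{eq:taylor} this gives $\tilde u\le u+2^\beta\e_j$.

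It remains to compute $\tilde u$ approximately. For $t\in[0,1]$, put $t_0=t$ and $t_{i+1}=\frac12\min\{t_i,4^{-i}-t_i\}$. Then $t_i$ and $R_i:=4^it_i(4^{-i}-t_i)$ lie in $[0,4^{-i}]$, and $R_i=2t_{i+1}-4^{i+1}t_{i+1}^2=t_{i+1}+R_{i+1}$. Since $R_0=t-t^2$,
\[
|t^2-(t-t_1-\dots-t_J)|\le4^{-J}.
\]
Take $J=\lceil j\beta\rceil$. Form products by $tt'=2(\frac{t+t'}2)^2-\frac12t^2-\frac12t'^2$, clipping each result to $[0,1]$. In this way one circuit of size $O(j)$ outputs $x$ and all monomials in $x$ of degree at most $k$, the latter with error $O(2^{-j\beta})$.

The coefficients of $u_a$ in the monomial basis are $O(1)$. Using the approximate monomials therefore changes each term of \eqref{eq:max}, and so their maximum, by $O(2^{-j\beta})$. After division by $2^j$, a term reads $2^{-j}u_a(x)-r_*\sigma(\|x-a\|_\infty-2^{-j})$ and costs $O(1)$ further gates. Take the maximum of these terms and multiply by $2^j$.
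\end{proof}

\begin{lemma}\label{lem:sep}
Let $\delta\in(0,1/2]$. Each of the following classes contains a $\delta$-separator for every $P\in\mc H$:
\begin{enumerate}
\item[(a)] a certain finite class $\mc F_\delta$ with $\log\#\mc F_\delta\lesssim\delta^{-\rho}$;
\item[(b)] $\fnn(c_0\log\frac1\delta,\,c_0K\delta^{-\rho},\,c_0K\delta^{-\rho},\,1)$, where $c_0\ge2$ depends only on $(d_\star,d_*,\beta,r,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the version $\eta_P=h_q\circ\dots\circ h_0\in\gchom$. Keep the components that are maxima. Replace the others by their approximations from part (a), respectively (b), of Lemma \ref{lem:holder}, clipped to $[0,1]$ in $h_0,\dots,h_{q-1}$. Call the resulting composition $\tilde\eta$.

On its unit cube, $h_i$ satisfies $\|h_i(y)-h_i(y')\|_\infty\le(1\vee r_*)\|y-y'\|_\infty^\kappa$. So the uniform error $e_i$ after stage $i$ obeys $e_i\le O(2^{-j\beta})+(1\vee r_*)e_{i-1}^\kappa$ with $e_{-1}=0$, and hence $e_q\le C2^{-j\beta\theta}$ with $C=C(d_*,\beta,r,q)$. For the least $j\in\N$ with $C2^{-j\beta\theta}\le\delta/4$ we get
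\begin{equation}\label{eq:eta}
\|\tilde\eta-\eta_P\|\le\delta/4,\qquad2^{jd_*}=O(\delta^{-\rho}),\qquad j=O(\log(1/\delta)).
\end{equation}
Where $|m|>\delta$, the number $\tilde\eta-\frac12$ has the sign of $m$ and modulus at least $\delta/4$. Therefore
\[
g=\bm T\big(2^{l}(\tilde\eta-\tfrac12)\big),\qquad l=\lceil\log_2(4/\delta)\rceil,
\]
is a $\delta$-separator.

In case (a), each of the $qK+1$ components can be chosen in at most $2^{d\vee K}(1+\#\mc W_j)$ ways, and we let $\mc F_\delta$ be the set of all resulting $g$. In case (b), run the components of each stage in parallel and carry their outputs to a common depth. This computes $g$ with depth $O(j+l)$ and size $O(K2^{jd_*}+l)$, with constants independent of $d$ and $K$. Now apply \eqref{eq:circuit}.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $G,N,S,B\in[1,\infty)$ and $R=(1+\max\{N,d\})B$. Then, with an absolute constant,
\[
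\log\mc N\big(\fnn(G,N,S,B),1/n\big)\lesssim S\,(G\log R+\log n).
\]
\end{lemma}

\begin{proof}
Pad all hidden layers with zeros to width $\lfloor N\rfloor$. There are then at most $(G+1)R^2$ parameters. Round each toward zero to a multiple of $\zeta=1/(n(G+1)R^{G+1})$. By induction on $i$, the entries of layer $i$ are bounded by $R^i$ before and after rounding, and they change by at most $i\zeta R^i$. So the output changes by at most $1/n$. A rounded network is determined by its depth and by the positions and values of at most $S$ parameters. The number of rounded networks is thus at most $(G+1)\big((G+1)R^2\cdot3B/\zeta\big)^S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nn}]
(i) Let $\delta=A((\log n)^p/n)^{1/(s+2+\rho)}$ with $A=1\vee(c_0K/a)^{1/\rho}$. Then $c_0K\delta^{-\rho}\le aN_n$, and $1/n\le\delta\le\tau\wedge\frac12$ for large $n$. By Lemma \ref{lem:sep}(b), the class contains a $\delta$-separator. By Lemma \ref{lem:cover}, its log covering number is $O(S(\log n)^2)=O(N_n(\log n)^p)$. Theorem \ref{thm:oracle} and \eqref{eq:noise} give
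\[
\E\,\ep(\hnn)\lesssim\delta^{s+1}+\frac{N_n(\log n)^p}{n\delta}+\frac1n\lesssim\Big(\frac{(\log n)^p}n\Big)^\gamma .
\]

(ii) Take $\delta=\delta_0$, so that $P_X(|m|\le\delta)=0$. The class again contains a $\delta$-separator. Since $G,N\le b$, we may replace $S$ by a constant depending only on $(b,d)$. The log covering number is then $O(\log n)$, and Theorem \ref{thm:oracle} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\delta=\frac12(\tau\wedge1)\,n^{-1/(s+2+\rho)}$, and let $\hat f_n$ be a hinge-ERM over $\mc F_\delta$. By Theorem \ref{thm:oracle}, \eqref{eq:noise} and Lemma \ref{lem:sep}(a), with constants independent of $s\in[0,\infty]$,
\[
\E\,\ep(\hat f_n)\lesssim\delta^{s+1}+\frac{\delta^{-1-\rho}}n\lesssim n^{-\gamma}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:lower0}}\label{app:lower}

We first prove the form of Assouad's lemma that we need. Two points of $\{0,1\}^M$ form a \emph{$j$-pair} if they differ exactly in coordinate $j$.

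\begin{lemma}\label{lem:assouad}
Let $\delta\in(0,1]$, and let $P_\omega$, $\omega\in\{0,1\}^M$, have CCP functions $\eta_\omega$ and a common marginal $\mu$. Let $A_j\subset B_j$, $1\le j\le M$, be Borel sets, where the $B_j$ are disjoint and $\mu(B_j)\le1/(4n\delta^2)$. Suppose that for all $j$ and $\omega$,
\[
|2\eta_\omega-1|\le\delta\ \text{ on }B_j,\qquad2\eta_\omega-1=(2\omega_j-1)\delta\ \text{ on }A_j,
\]
and that $\eta_\omega=\eta_{\omega'}$ outside $B_j$ for each $j$-pair $\{\omega,\omega'\}$. Then every estimator satisfies
\[
\max_\omega\E\,\mc E_{P_\omega}(\hat f_n)\ge\frac\delta8\sum_{j}\mu(A_j).
\]
\end{lemma}

\begin{proof}
Let $p_\omega$ be the density of $P_\omega^{\otimes n}$ with respect to $(\mu\otimes\text{counting measure})^{\otimes n}$. For a $j$-pair, the function $\sqrt{\eta_\omega\eta_{\omega'}}+\sqrt{(1-\eta_\omega)(1-\eta_{\omega'})}$ equals $1$ outside $B_j$. On $B_j$ it is at least $\sqrt{1-\delta^2}\ge1-\delta^2$, by the AM--GM inequality. So the Cauchy--Schwarz inequality gives
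\[
2\int p_\omega\wedge p_{\omega'}\ge\Big(\int\sqrt{p_\omega p_{\omega'}}\Big)^2\ge\big(1-\delta^2\mu(B_j)\big)^{2n}\ge\frac12 .
\]
At a point of $A_j$, any predicted label differs from the Bayes label for one member of each $j$-pair. By \eqref{eq:risk}, at every value of the sample,
\[
\sum_\omega p_\omega\,\mc E_{P_\omega}(\hat f_n)\ge\delta\sum_j\mu(A_j)\sum_{j\text{-pairs}}p_\omega\wedge p_{\omega'} .
\]
There are $2^{M-1}$ pairs for each $j$. Integrate and divide by $2^M$.
\end{proof}

Both theorems use the same bumps. Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x\in[0,1]^d$ write $z=(x_1,\dots,x_{d_*})$. Given $\ell\in(0,1]$ and $Q\in\N$, cut $[0,\ell]^{d_*}$ into $M=Q^{d_*}$ equal cubes with centers $a_j$, and put
\begin{gather*}
\psi_j(z)=\varphi\big(\|4Q(z-a_j)/\ell\|_2^2\big),\qquad u_\omega=Q^{-\beta}\sum_j\omega_j\psi_j,\\
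A_j=\{x:\|z-a_j\|_2\le\ell/(4Q)\},\qquad B_j=\{x:\psi_j(z)>0\}.
\end{gather*}
Each $\psi_j$ is supported inside its own cube and equals $1$ on $A_j$. The volume $V$ of $\bigcup_jA_j$ is that of a ball of radius $\ell/4$ in $\R^{d_*}$, whatever $Q$ is.

On $\{\|y\|_2^2\le2\}$, all derivatives of $\|y\|_2^2$ along unit vectors are bounded by $3$, in any dimension. By the chain rule, the derivatives of $u_\omega$ of order $i\le k+1$ along unit vectors are bounded by $CQ^{i-\beta}$, with $C=C(\beta,\ell)$. So a derivative of order $k$ varies over a distance $t$ by at most $CQ^{k-\beta}\min\{2,Qt\}\le2Ct^{\beta-k}$, and
\begin{equation}\label{eq:bump}
\|u_\omega\|_{\mathbf H^\beta}\le3C(\beta,\ell).
\end{equation}
Note also that $y\mapsto y_1^\kappa$ has H\"older-$\beta$ norm at most $2$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take
\[
\ell=\frac{1-1/\Lambda}2,\qquad Q=\big\lfloor n^{1/(d_*+(s+2)\beta\theta)}\big\rfloor,\qquad\delta=Q^{-\beta\theta},\qquad\e=\min\Big\{\frac14,\alpha,V\Big\},\qquad w=\frac{\e M}{n\delta^2}.
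\]
If $s<\infty$, then $M\delta^{-s-2}\le n$, so $w\le\e\delta^s$. If $s=\infty$, then $Q=M=\delta=1$ and $w=\e/n$.

Let $v(z)=1-\varphi(z_1/\ell)$, which is $0$ for $z_1\le\ell$ and $1$ for $z_1\ge2\ell$. At each point at most one of $v,\psi_1,\dots,\psi_M$ is nonzero. Hence
\[
\eta_\omega(x):=\frac{1-\delta}2+\Big[u_\omega(z)+\Big(\frac{1+\delta}2\Big)^{1/\theta}v(z)\Big]^\theta=\frac{1-\delta}2+\delta\sum_j\omega_j\psi_j(z)^\theta+\frac{1+\delta}2v(z)^\theta .
\]
Both $\eta_\omega$ and the function in square brackets take values in $[0,1]$. We obtain $\eta_\omega$ by following the bracket with $q$ copies of $y\mapsto y_1^\kappa$, filling unused components with zeros, and adding $(1-\delta)/2$ in the last map. By \eqref{eq:bump}, and because $v$ depends on $z_1$ alone, $\eta_\omega\in\gch$ once $r\ge c_2(\beta,\Lambda)$.

Let $\mu$ spread mass $w$ uniformly over $\bigcup_jA_j$, and mass $1-w$ uniformly over $\{x_1\ge2\ell\}$. The latter set has volume $1/\Lambda$, and $w\le V$, so $P_\omega\in\mc H_\Lambda$. We have $|2\eta_\omega-1|=\delta$ on the first set and $|2\eta_\omega-1|=1$ on the second. The left side of \eqref{eq:noise} is therefore $0$ for $t<\delta$. For $\delta\le t<1$, a range that is empty if $s=\infty$, it is $w\le\alpha t^s$. For $1\le t\le\tau$ it is $1\le\alpha t^s$. Thus $P_\omega\in\mc T^{d,s}_{\alpha,\tau}$.

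Since $\mu(B_j)=w/M\le1/(4n\delta^2)$, Lemma \ref{lem:assouad} bounds the minimax risk from below by
\[
\frac{\delta w}8=\frac{\e\,Q^{d_*+\beta\theta}}{8n}\ge\e\,2^{-d_*-\beta-3}\,n^{-\gamma}.
\]
If $s=\infty$, the argument uses only $\e\le1/4$ and $\e/n\le V$. For $n\ge1/(4V)$ we may then take $\e=1/4$, which gives $1/(32n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower0}]
Take $\ell=1$ and $Q=\lceil n^{1/(d_*+2\beta\theta)}\rceil$, and let $\mu$ be the Lebesgue measure. Choose $\e\in(0,\frac12]$ with $\frac12+\e\max\{2,3C(\beta,1)\}\le r$, and put $\delta=\e^{1+\kappa+\dots+\kappa^q}Q^{-\beta\theta}$. Follow $\e u_\omega$ with $q$ copies of $y\mapsto\e y_1^\kappa$, and add $(1-\delta)/2$ in the last map. This shows that $\eta_\omega=\frac{1-\delta}2+\delta\sum_j\omega_j\psi_j^\theta$ belongs to $\gch$. Since $\mu(B_j)\le Q^{-d_*}\le1/(4n\delta^2)$, Lemma \ref{lem:assouad} gives the lower bound $V\delta/8\ge c_4n^{-1/(2+\rho)}$.
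\end{proof}

\section{Further Discussions}\label{app:further}

\subsection{A Weaker Noise Condition}

Section 4 of \cite{ZSZ} leaves open whether the upper rate $n^{-\gamma}$ holds when \eqref{eq:noise} is weakened to $P_X(0<|m|\le t)\le\alpha t^s$. For finite $s$ this would follow from Theorem 4.2 of \cite{AT}, but \cite{ZSZ} questions a step of that proof. We show that Theorem \ref{thm:upper} does hold under the weaker condition. The idea, taken from classification with a reject option \cite{Chow,BZ}, is to reward abstention slightly.

Let $\tilde\eta$ range over the finite set built in the proof of Lemma \ref{lem:sep}(a), and let $\mc F$ consist of the functions $\sgn(\tilde\eta-\frac12)\,\ind\{|\tilde\eta-\frac12|>\delta/4\}$. By \eqref{eq:eta}, for each $P\in\mc H$ it contains a $\delta$-separator $g$ that vanishes a.e.\ on $\{m=0\}$. Let $\hat f_n$ maximize $\sum_i\big(Y_if(X_i)-\frac\delta4|f(X_i)|\big)$ over $\mc F$. Repeat Appendix \ref{app:oracle} with
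\[
Z_f=y(f-g)-\tfrac\delta4(|f|-|g|),\qquad\lambda=\delta/16,\qquad\pi_\delta=P_X(0<|m|\le\delta).
\]
Inequality \eqref{eq:basic} holds as before. Since $|Z_f|\le\frac54|f-g|$, we have $\lambda Z_f\le1$ and
\[
\E[Z_f+\lambda Z_f^2\mid X]\le m(f-g)-\tfrac\delta4(|f|-|g|)+\tfrac\delta4|f-g|.
\]
The right side vanishes on $\{m=0\}$, and elsewhere it is at most the right side of \eqref{eq:point}. So again $\E\,\mathrm e^{n\lambda U(f)}\le1$, and Jensen's inequality over the finite class $\mc F$ gives
\[
\E\,\ep(\hat f_n)\le7\delta\,P_X(0<|m|\le\delta)+\frac{32\log\#\mc F}{n\delta}.
\]
With $\delta$ as in the proof of Theorem \ref{thm:upper}, this is $O(n^{-\gamma})$.

\subsection{General Lipschitz Losses}

Our proof bypasses the general oracle inequality, Theorem 1 of \cite{ZSZ}. That inequality also has a short proof, by the known passage from variance bounds to exponential moments (see \cite{vE} and Appendix B of \cite{KGE}).

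Let $\phi\ge0$ be $J$-Lipschitz on $[-F,F]$, let $\bm T_F$ be truncation to that interval, and let $\hat f_n$ be a $\phi$-ERM over a class $\mc F$ that contains a $\zeta$-net of at most $W$ elements, where $W\ge3$. Given a measurable $\psi$ with $|\psi|\le M$, put $Z_f=\phi(y\bm T_Ff(x))-\psi(x,y)$ and $\mu_f=\E Z_f$. Assume that for some $H\in\R$, $\Gamma>0$, $\vartheta\in[0,1]$ and all $f\in\mc F$,
\[
\phi(y\bm T_Ff(x))\le\phi(yf(x))+H,\qquad\mu_f\ge0,\qquad\E Z_f^2\le\Gamma\mu_f^\vartheta .
\]
For $\e>0$ set
\[
A=\frac{\Gamma(1+\e)^2}{\e^{\vartheta}},\qquad\Delta=\Big(\frac{A\log W}n\Big)^{\frac1{2-\vartheta}},\qquad\lambda=\min\Big\{\frac1{(1+\e)M},\frac{\Delta^{1-\vartheta}}A\Big\}.
\]
Since $Z_f\ge-M$ and $t^\vartheta\le\Delta^{\vartheta-1}(t+\Delta)$ for $t\ge0$, the bound $\mathrm e^t\le1+t+t^2$ for $t\le1$ gives
\[
\log\E\,\mathrm e^{\lambda(\mu_f-(1+\e)Z_f)}\le\lambda\big(-\e\mu_f+\lambda A(\e\mu_f)^\vartheta\big)\le\lambda\Delta .
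\]
By Jensen's inequality, the expected maximum of $\mu_f-\frac{1+\e}n\sum_iZ_f(X_i,Y_i)$ over the net is at most $\Delta+\frac{\log W}{n\lambda}$. Passing from the net to $\hat f_n$ costs $(2+\e)J\zeta$. The ERM property then yields
\[
\E\,\mu_{\hat f_n}\le(1+\e)\Big(\inf_{f\in\mc F}\E\,\phi(Yf(X))-\E\psi+H\Big)+(2+\e)J\zeta+\frac{(1+\e)M\log W}n+2\Delta .
\]
This is Theorem 1 of \cite{ZSZ}, with its two constants $8$ replaced by $1$ and $2$. The case $\e=0$ follows by taking a limit.

\end{document}
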